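# RANK FRONTIERS FOR SHARED PIECEWISE-LINEAR ENCODERS: TWO MIRRORED EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much information loss a rank-limited shared encoder can remove by switching among linear maps. For paired task filters with $r$ outputs, two mirror-image experts match any $K$ experts under any measurable router, up to $2\log K+\sqrt{2r\log K}$ nats. This gives the exact per-output frontier of shared piecewise-linear encoders with subexponentially many pieces. At equal overlap we obtain a closed form at every rank. The linear pairing-to-spreading law stays optimal per output at all overlaps if and only if the noise variance is at least $2/\sqrt3-1$. Below that level, its transition point opens into an interval on which two experts beat every linear encoder by an amount proportional to $r$. For arbitrary filters, switching removes at most one quarter of the linear loss, up to the same additive term, and the constant is sharp. The results concern population optima for two independent, identically distributed Gaussian modalities.

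## 1 INTRODUCTION

### 1.1 SHARED ENCODING WITH A ROUTER

Anonymous (2027) computes the information lost when two Gaussian modalities pass through the same rank-$p$ linear map. At equal filter overlap $s$, the best map either spends two rank units on each of a few outputs or one unit on each of many. The two allocations exchange optimality at
$$s^\star=1+\sigma^2-\sqrt{\sigma^2(\sigma^2+2)}.$$

For a linear encoder, tying the weights forces both modalities onto the same subspace. For a mixture of linear experts (Jacobs et al., 1991) it does not. The router and experts can be fully shared while the two inputs land in different experts.

We therefore ask: *How much of the cost of tying survives when the shared encoder may switch among linear maps, and how many maps does it need?* The modalities have the same distribution, so the router cannot recognize which one it is encoding. Switching can nevertheless remove a constant fraction of the loss, and a single binary switch, used for all outputs at once, is enough.

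### 1.2 MAIN CONTRIBUTIONS

1. **Two experts suffice.** For paired filters with any overlap spectrum, Theorem 1 reduces the optimization over all routers and experts to one projector and its mirror image.
2. **A closed-form frontier with a third phase.** Theorem 2 solves that problem at equal overlap and every rank. Proposition 2 shows that a switching phase separates pairing from spreading exactly when $\sigma^2<2/\sqrt3-1$.
3. **A sharp three-quarters law.** For any filters, three quarters of the linear loss survives, up to the additive term (Theorem 1). Corollary 1 shows that this constant cannot be improved.

Table 1: Claims and their limits.

| Claim | Proof | Not claimed |
|---|---|---|
| Lower bound for every router and all filters | Theorem 1 | Attainment for unpaired filters |
| Two experts are optimal for paired filters | Theorem 1 | Removal of the additive term for input-dependent routers |
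| Closed form and phase diagram | Theorem 2; Proposition 2 | A closed form at unequal overlap |

**Scope.** The lower bound covers every map into $\mathbb R^p$ that is affine on each of $K$ measurable cells. Its error term does not depend on the input dimension or the noise level.

**Related work.** Section 4 discusses identical encoders and symmetry breaking. Section 4.1 identifies the closest theorems and the borrowed proof ingredients.

## 2 THEORETICAL FOUNDATION

### 2.1 WHAT A ROUTER ALONE CAN DO

We use the model of Anonymous (2027), writing $v=\sigma^2>0$. The filters $U_A,U_B\in\mathbb R^{d\times r}$ have orthonormal columns, $0\le p\le 2r\le d$, and
$$Y=U_A^\top X_A+U_B^\top X_B+\varepsilon,$$
where $X_A,X_B\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,vI_r)$ are independent. The filters are *paired* if $U_A^\top U_B$ is diagonal. They have *equal overlap* $s\in[0,1)$ if $U_A^\top U_B=sI$.

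The information gap of a shared encoder $f$ is
$$\operatorname{gap}(f)=I(X_A,X_B;Y)-I(f(X_A),f(X_B);Y)=h(Y\mid f(X_A),f(X_B))-h(\varepsilon).$$
For an orthogonal projector $P$ and $m\in\{A,B\}$, put
$$C_m(P)=U_m^\top(I-P)U_m,\qquad \ell(C)=\tfrac12\log\det(I+C/v).$$
A linear encoder with projector $P$ has gap $\ell(C_A(P)+C_B(P))$. The minimum at rank $p$ is the linear frontier $\Delta_p^\star$.

A *$K$-expert encoder* of rank $p$ is
$$f(x)=\big(k(x),\,W_{k(x)}^\top x\big),$$
where $k:\mathbb R^d\to[K]$ is measurable and each $W_j\in\mathbb R^{d\times p}$ has orthonormal columns. Write $P_j=W_jW_j^\top$, and let $\Delta_{p,K}$ be the infimum of the gap over this class.

Every $K$-piece affine map into $\mathbb R^p$ is a function of such an encoder, so lower bounds apply to it by data processing. Conversely, deleting the two labels raises the gap by at most $2\log K$.

**Proposition 1 (Routing reduces to independent sampling).** *Fix experts $P_1,\dots,P_K$ and a probability vector $\alpha$. Put*
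$$L=\sum_{i,j}\alpha_i\alpha_j\,\ell\big(C_A(P_i)+C_B(P_j)\big),\qquad \eta_K=2\log K+\sqrt{2r\log K}.$$
*Every router whose cells have Gaussian measures $\alpha_1,\dots,\alpha_K$ has gap at least $L-\eta_K$. Some such router has gap at most $L$.*

*Proof.* Appendix A.

The quantity $L$ is the exact gap of an *input-blind* encoder, in which each modality draws its expert independently from $\alpha$ and reports the draw. Because $L$ is quadratic in $\alpha$, a single expert need not minimize it.

### 2.2 TWO MIRRORED EXPERTS

Define
$$\Psi(P)=\tfrac12\ell\big(C_A(P)+C_B(P)\big)+\tfrac14\ell\big(2C_A(P)\big)+\tfrac14\ell\big(2C_B(P)\big),\qquad \widetilde\Delta_p=\min_{\operatorname{rank}P=p}\Psi(P).$$

**Theorem 1 (Frontier for shared routed encoders).** *For arbitrary filters and every $K$,*
$$\Delta_{p,K}\ \ge\ \widetilde\Delta_p-\eta_K\ \ge\ \tfrac34\Delta_p^\star-\eta_K. \tag{1}$$
*For paired filters and every $K\ge2$,*
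$$\widetilde\Delta_p-\eta_K\ \le\ \Delta_{p,K}\ \le\ \Delta_{p,2}\ \le\ \widetilde\Delta_p. \tag{2}$$
*For paired filters, the optimum over input-blind encoders with any number of experts is exactly $\widetilde\Delta_p$, and a fair coin between two experts attains it.*

The proof uses the S-divergence of positive-definite matrices (Sra, 2011),
$$S(M,M')=\log\det\tfrac{M+M'}2-\tfrac12\log\det M-\tfrac12\log\det M'.$$

**Lemma 1 (Decoupling).** *Let $(M_A,M_B)$ be a finitely supported random pair of positive-definite matrices. Let $M_B'$ have the law of $M_B$ and be independent of $M_A$. Then*
$$\mathbb E\,S(M_A,M_B')\ge\tfrac12\,\mathbb E\,S(M_A,M_B).$$

*Proof.* Appendix B.

*Proof of Theorem 1.* Draw experts $P,P'$ independently from $\alpha$. Set $M_m=I+2C_m(P)/v$ and $M_B'=I+2C_B(P')/v$. The definitions give
$$\ell\big(C_A(P)+C_B(P')\big)=\tfrac12S(M_A,M_B')+\tfrac14\log\det M_A+\tfrac14\log\det M_B',$$
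$$\Psi(P)=\tfrac14S(M_A,M_B)+\tfrac14\log\det M_A+\tfrac14\log\det M_B.$$
Lemma 1 yields $L\ge\mathbb E\,\Psi(P)\ge\widetilde\Delta_p$. Proposition 1 then gives the first inequality in (1).

The function $\ell$ is monotone and subadditive on positive-semidefinite matrices. Hence
$$\ell(2C_A)+\ell(2C_B)\ge\ell(C_A)+\ell(C_B)\ge\ell(C_A+C_B),$$
which gives the second inequality.

For paired filters, $(U_A+U_B)^\top(U_A-U_B)=0$. Let $J$ be the reflection that negates the range of $U_A-U_B$ and fixes its orthogonal complement. Then $JU_A=U_B$ and $JU_B=U_A$, so
$$C_A(JPJ)=C_B(P),\qquad C_B(JPJ)=C_A(P).$$
Equal weights on $P$ and $JPJ$ therefore give $L=\Psi(P)$. Choosing $P$ to minimize $\Psi$ proves the input-blind claim, and Proposition 1 gives (2). □

### 2.3 THE EQUAL-OVERLAP FRONTIER

In the linear theory, an output receiving zero, one or two rank units costs respectively
$$c_0=\tfrac12\log(1+2/v),\qquad c_1(s)=\tfrac12\log\big(1+(1-s)/v\big),\qquad 0.$$
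Switching changes only the middle cost. Put
$$\mu=1+v,\qquad \beta=\frac{1-\mu s}{\mu-s},\qquad g_s(y)=(1+sy)^2(1-2\beta y+y^2),$$
$$\tilde c_1(s)=c_1(s)+\tfrac18\log\min_{y\ge0}g_s(y). \tag{3}$$
Since $g_s(0)=1$, we have $\tilde c_1\le c_1$. Moreover,
$$g_s'(y)=2(1+sy)\big\{2sy^2+(1-3s\beta)y+s-\beta\big\}, \tag{4}$$
so the minimum in (3) occurs at zero or at a positive root of the expression in braces.

**Theorem 2 (Global equal-overlap frontier).** *At equal overlap $s$ and every $0\le p\le2r$,*
$$\widetilde\Delta_p=\min_{\max\{0,p-r\}\le t\le\lfloor p/2\rfloor}\big\{(r-p+t)c_0+(p-2t)\tilde c_1(s)\big\}. \tag{5}$$

*Proof.* We enlarge the search to complex projectors. Each has an eigenvector lying over a single complex output direction. The coupling between that direction and the others then has one parameter, in which the objective is concave. Moving it to an endpoint splits off one output, and induction applies. Appendix C gives the complete argument. □

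Proposition 2 of Anonymous (2027) states that $\Delta_p^\star$ equals (5) with $c_1$ in place of $\tilde c_1$. Comparing the two costs gives the phase diagram.

**Proposition 2 (Pairing, switching and spreading).** *For each $v>0$ there are thresholds $0<s_-\le s^\star\le s_+<1$ with the following properties.*

- *Pairing: if $s\le s_-$, then $c_0/2\le\tilde c_1\le c_1$.*
- *Switching: if $s_-<s<s_+$, then $\tilde c_1<\min\{c_0/2,c_1\}$.*
- *Spreading: if $s\ge s_+$, then $\tilde c_1=c_1\le c_0/2$.*

*If $v\ge2/\sqrt3-1$, then $s_-=s^\star=s_+$. Otherwise $s_-<s^\star<s_+$.*

*For fixed $s,v$, let $r\to\infty$ with $p/r\to\rho$, $K\ge2$ and $\log K=o(r)$. Then*
$$\frac{\Delta_p^\star-\Delta_{p,K}}r\ \longrightarrow\ \min\{\rho,2-\rho\}\,\Big[\min\{c_0/2,c_1\}-\tilde c_1\Big]_+. \tag{6}$$

*Proof.* Appendix D.

### 2.4 GEOMETRY AND A ONE-OUTPUT EXAMPLE

Take $r=p=1$, $U_A=e_1$ and $U_B=e_2$. A linear encoder in this plane always leaves signal variance $1$ unexplained. Independent fair choices between $e_1$ and $e_2$ leave variance $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. The mean residual is unchanged, but concavity of the logarithm lowers the information gap.

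With many outputs, pairing already exploits this concavity by recovering some outputs completely and abandoning others. Switching must therefore beat pairing as well as spreading, which it does precisely on $(s_-,s_+)$. There the first expert tilts the bisector of each filter pair that receives one rank unit toward $U_A$. The second tilts it equally toward $U_B$. The router can be the sign of $x_1x_2(x_1^2-x_2^2)$, whatever the task.

**The gain is specific to tying.** The lower-bound proof in Appendix A also allows separate routers and experts for the two modalities. In that case $L$ is an average of untied linear gaps. Routing therefore improves the best *untied* linear pair by at most $\eta_K$.

## 3 THE GAIN AT THE LINEAR TRANSITION

**Corollary 1 (Sharpness of three quarters).** *Let $1/\sqrt3\le s<1$ and $v=(1-s)^2/(2s)$, so that $s=s^\star$. At rank $p=r$,*
$$\Delta_r^\star=\frac r2\log\frac{1+s}{1-s},\qquad \widetilde\Delta_r=\Delta_r^\star-\frac r8\log\frac{16s^2}{(1-s^2)(1+3s^2)^3}.$$
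*For every fixed $r$ and $K\ge2$, the ratio $\Delta_{r,K}/\Delta_r^\star$ tends to $3/4$ as $s\to1$.*

*Proof.* Here $\beta=s$ and $c_1=c_0/2=\frac12\log\frac{1+s}{1-s}$. By (4), $g_s$ is minimized at $y=(3s^2-1)/(2s)$, where it equals $(1-s^2)(1+3s^2)^3/(16s^2)$. The choice $t=0$ minimizes (5), proving the formulas. As $s\to1$, the two frontiers are $\frac r2\log\frac1{1-s}+O(r)$ and $\frac{3r}8\log\frac1{1-s}+O(r)$. The term $\eta_K$ in (2) does not depend on $s$. □

Table 2: Loss per output in nats at $p=r$ and $s=s^\star$, rounded from the exact formulas.

| $v$ | $s^\star$ | Linear, $\Delta_r^\star/r$ | Two experts, $\widetilde\Delta_r/r$ |
|---|---|---|---|
| $1/4$ | .5 | .549 | .549 |
| $1/40$ | .8 | 1.099 | 1.082 |
| $1/180$ | .9 | 1.472 | 1.407 |
| $1/19800$ | .99 | 2.647 | 2.327 |

The saving does not come from transmitting the labels. Deleting them costs at most $2\log2$ nats in total, while the saving grows linearly in $r$. In the third row, a two-piece map into $\mathbb R^r$ with no label beats every shared linear map once $r\ge22$.

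## 4 RELATED WORK AND POSITIONING

**Shared Gaussian representations.** The model, the linear frontier and $s^\star$ are due to Anonymous (2027), which excludes nonlinear encoders from its theorems. Stiles & Wornell (2026) show that a jointly Gaussian representation is optimal for several Gaussian tasks under a rate constraint. Their encoder acts on one input. The effect studied here requires applying the same encoder to two inputs.

**Identical encoders and symmetry breaking.** Chen & Berger (2006) study rate–distortion problems with identical encoders. Sanjari et al. (2025) study identical and exchangeable policies in decentralized detection. That independent randomization can help identically programmed agents is classical, for example in symmetric rendezvous (Anderson & Weber, 1990). Our contribution is the optimal form and exact value of this effect under a rank constraint, with a converse for input-dependent routers.

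### 4.1 CLOSEST PRIOR THEOREMS AND BORROWED INGREDIENTS

The last inequality in (1) is related to the correlation gap for monotone submodular functions, whose general constant is $1-1/e$ (Calinescu et al., 2007; Agrawal et al., 2012). That bound gives neither $3/4$ nor an optimal distribution of experts.

Lemma 1 is a tool of the kind studied by Naor & Oleszkiewicz (2019) for metric and Banach spaces. Sra (2011) proves that $\sqrt S$ is a metric and that it does not embed isometrically in Hilbert space. The triangle inequality alone gives $1/9$ in place of the $1/2$ that Theorem 1 needs. Our proof centers a nonlinear feature map by a fixed-point argument, a device from average-distortion embeddings (Naor, 2021; Kush et al., 2021).

Proposition 1 bounds the benefit of selection by its entropy, in the spirit of Russo & Zou (2016). Appendix C starts with the Fantope relaxation used by Anonymous (2027). That paper's next step discards a cross block of the projector, on which $\Psi$ depends. We instead use product vectors in subspaces of $\mathbb C^2\otimes\mathbb C^r$, familiar from entanglement theory (Kraus et al., 2000).

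## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

For input-dependent routers at finite $r$, the optimum is located only within $\eta_K$. For unequal paired overlaps the frontier is variational, and for unpaired filters we prove only the lower bound. A common input covariance can be removed by whitening. Distinct covariances are excluded because they can let the router identify the modality.

**The restriction on the number of pieces is needed.** At $p=0$, let the label record the signs of $U_{A,i}^\top x$ and $U_{B,i}^\top x$ for $i\le j$, so $K=4^j$. Each of these $j$ outputs can then be predicted with error variance $v+2-4/\pi$. The gap falls below $\widetilde\Delta_0=rc_0$ by at least $\frac j2\log\frac{v+2}{v+2-4/\pi}$. Thus the per-output frontier can change once $\log K$ is proportional to $r$.

**Conclusion.** For paired filters, two mirrored experts achieve everything that subexponentially many can achieve per output. At equal overlap and $\sigma^2\ge2/\sqrt3-1$, the linear allocation law remains optimal per output in this much larger class. At lower noise, a switching phase replaces its transition point. In the worst case, exactly three quarters of the linear loss remains.

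## REPRODUCIBILITY STATEMENT

No proof uses numerical computation. Table 2 evaluates Theorem 2 and Corollary 1.

## A PROOF OF THE ROUTING REDUCTION

Fix labels $i,j$ with $\alpha_i\alpha_j>0$. The event $E=\{k(X_A)=i,\ k(X_B)=j\}$ has probability $\alpha_i\alpha_j=e^{-\lambda}$. On the whole probability space define
$$Z=(W_i^\top X_A,W_j^\top X_B),\qquad R=vI+C_A(P_i)+C_B(P_j),$$
$$N=R^{-1/2}\big\{U_A^\top(I-P_i)X_A+U_B^\top(I-P_j)X_B+\varepsilon\big\}.$$
Before conditioning, $N$ is standard Gaussian and independent of $Z$. Also, $Y-R^{1/2}N$ is a linear function of $Z$. Hence
$$h(Y\mid Z,E)-h(\varepsilon)=\ell\big(C_A(P_i)+C_B(P_j)\big)+h(N\mid Z,E)-\tfrac r2\log(2\pi e). \tag{7}$$
The gap is the average of (7) with weights $\alpha_i\alpha_j$.

**Lower bound.** The law of $(N,Z)$ given $E$ has density at most $e^\lambda$ relative to its unconditional law. Its relative entropy is therefore at most $\lambda$. Apply the chain rule and drop the nonnegative term for $Z$ to obtain
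$$h(N\mid Z,E)\ge\tfrac r2\log(2\pi)+\tfrac12\mathbb E[\|N\|^2\mid E]-\lambda.$$
For $t>0$, Jensen's inequality and the chi-squared moment generating function give
$$t\big(r-\mathbb E[\|N\|^2\mid E]\big)\le\lambda+\log\mathbb E\,e^{t(r-\|N\|^2)}=\lambda+rt-\tfrac r2\log(1+2t)\le\lambda+rt^2.$$
Optimizing over $t$ yields $\mathbb E[\|N\|^2\mid E]\ge r-2\sqrt{r\lambda}$. The last two terms of (7) thus sum to at least $-\lambda-\sqrt{r\lambda}$.

The average of $\lambda$ is twice the entropy of $\alpha$, at most $2\log K$. Concavity of the square root gives $\operatorname{gap}(f)\ge L-\eta_K$.

**Attainment.** Partition $[0,\pi/2)$ into intervals of relative lengths $\alpha_j$. Route by the polar angle of $(x_1,x_2)$ modulo $\pi/2$.

Each cell is invariant under a quarter turn of that plane. The conditional mean of $(x_1,x_2)$ is therefore zero, and its conditional covariance is scalar. The label is independent of the radius and of the other coordinates, so the full conditional covariance is $I_d$.

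Given $E$, the vectors $X_A,X_B,\varepsilon$ remain independent. Thus $N$ has conditional covariance $I_r$, and $h(N\mid Z,E)\le\frac r2\log(2\pi e)$. By (7), the gap is at most $L$. □

## B PROOF OF THE DECOUPLING LEMMA

We use two standard facts (Bhatia, 1997): the logarithm is operator monotone, and the Golden–Thompson inequality $\operatorname{tr}e^{T+T'}\le\operatorname{tr}(e^Te^{T'})$ holds for symmetric $T,T'$.

**A scalar feature.** Put
$$\delta(z)=\operatorname{sgn}(z)\sqrt{\log\cosh z},\qquad \psi(x)=\delta(\log x).$$
The function $\delta$ is smooth, odd, increasing and unbounded, with $\delta'(0)=1/\sqrt2$. It is concave on $(0,\infty)$: the inequality $\delta''\le0$ is equivalent to $\log(1+\sinh^2z)\le\sinh^2z$.

Thus $\delta'$ is even and nonincreasing in $|z|$. Among intervals of a given length, its integral is largest on the centered one, so
$$|\delta(a)-\delta(b)|\le2\delta(|a-b|/2). \tag{8}$$

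**Two matrix bounds.** For positive-definite $M,M'$ we claim
$$\tfrac14\|\psi(M)-\psi(M')\|_F^2\ \le\ S(M,M')\ \le\ \tfrac12\|\psi(M)\|_F^2+\tfrac12\|\psi(M')\|_F^2. \tag{9}$$

Let $(x_i,a_i)$ and $(y_j,b_j)$ be orthonormal eigenpairs of $M$ and $M'$. The matrix $w_{ij}=\langle a_i,b_j\rangle^2$ is doubly stochastic, and every real function $\varphi$ satisfies
$$\|\varphi(M)-\varphi(M')\|_F^2=\sum_{i,j}w_{ij}\big(\varphi(x_i)-\varphi(y_j)\big)^2. \tag{10}$$
Golden–Thompson gives $\operatorname{tr}e^{-t(M+M')}\le\sum w_{ij}e^{-t(x_i+y_j)}$. Using $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$, we obtain
$$\log\det(M+M')\ge\sum_{i,j} w_{ij}\log(x_i+y_j).$$
Consequently,
$$S(M,M')\ge\sum_{i,j}w_{ij}\,\delta\Big(\frac{\log x_i-\log y_j}2\Big)^2.$$
Equations (8) and (10) now give the left inequality in (9).

For the right inequality, write $M+M'=[M\ \ I]\,[I\ \ M']^\top$. Cauchy–Binet and Cauchy–Schwarz give
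$$\det(M+M')^2\le\det(I+M^2)\det(I+M'^2).$$
This is the required bound, since $\|\psi(M)\|_F^2=\log\det(I+M^2)-\log\det(2M)$.

**Centering.** For symmetric $T$ define the continuous map
$$V(T)=\mathbb E\,\psi(e^{T/2}M_Ae^{T/2}).$$
Choose $b$ with $e^{-b}I\preceq M_A\preceq e^bI$ almost surely. Operator monotonicity gives
$$-bI\preceq\log(e^{T/2}M_Ae^{T/2})-T\preceq bI.$$
Identity (10) holds for all symmetric matrices, and $\delta$ is 1-Lipschitz. Hence $\|V(T)-\delta(T)\|_F\le b\sqrt r$, where $r$ is the matrix size. It follows that
$$\langle V(T),T\rangle\ge\|T\|_{\rm op}\big\{\delta(\|T\|_{\rm op})-br\big\}.$$
This is positive on a sufficiently large Frobenius sphere. By Brouwer's theorem, $V$ has a zero $T$ inside that sphere.

Apply the congruence by $e^{T/2}$ to $M_A,M_B,M_B'$. This leaves $S$ unchanged and makes $\mathbb E\,\psi(M_A)=0$. Independence and (9) give
$$\mathbb E\,S(M_A,M_B')\ge\tfrac14\mathbb E\|\psi(M_A)\|_F^2+\tfrac14\mathbb E\|\psi(M_B)\|_F^2\ge\tfrac12\mathbb E\,S(M_A,M_B).\qquad\square$$

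## C FULL PROOF OF THE EQUAL-OVERLAP FRONTIER

**Reduction to the filter span.** Identify the span of the filters isometrically with $\mathbb R^2\otimes\mathbb R^r$, so that
$$U_m=u_m\otimes I_r,\qquad u_{A},u_B=\Big(\sqrt{\tfrac{1+s}2},\ \pm\sqrt{\tfrac{1-s}2}\Big)^\top.$$
If $Q$ is the compression of $I-P$ to this span, then $\Psi(P)$ equals
$$\Phi(Q)=\tfrac14\sum_{a,b\in\{A,B\}}\ell\big(U_a^*QU_a+U_b^*QU_b\big).$$
Here $0\preceq Q\preceq I$ and $\operatorname{tr}Q\ge2r-p$.

The function $\Phi$ is increasing and concave. Scale $Q$ down to trace $2r-p$. The result is a convex combination of rank-$(2r-p)$ projectors (Overton & Womersley, 1992), one of which has no larger objective. It therefore suffices to bound $\Phi$ below on such projectors. We do so for all complex orthogonal projectors of that rank.

**Finding one output direction.** Either the range or the kernel of $Q$ has dimension at least $r$. That subspace is cut out by $r$ linear equations, some possibly trivial. On a product vector $\zeta\otimes e$ they read
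$$(\zeta_1T_1+\zeta_2T_2)e=0$$
for two $r\times r$ matrices $T_1,T_2$. The binary form $\det(\zeta_1T_1+\zeta_2T_2)$ vanishes at some $\zeta\ne0$. Thus $Q$ has an eigenvector $\zeta\otimes e$ with $\|e\|=1$.

Put $\Pi=I_2\otimes ee^*$. Its two-dimensional range contains this eigenvector, so $(I-\Pi)Q\Pi$ has rank at most one.

By the two-projection theorem (Halmos, 1969), the space is an orthogonal sum of common invariant lines and planes of $Q$ and $\Pi$. On each plane, the two projectors have rank one and do not commute. Each plane contributes one to the rank of $(I-\Pi)Q\Pi$, so there is at most one plane.

**Splitting it off.** If there is no plane, $Q$ commutes with $\Pi$. Otherwise $Q$ belongs to a family
$$Q_\tau=Q_0'+z_\tau z_\tau^*,\qquad z_\tau=\sqrt\tau\,z'+\sqrt{1-\tau}\,z'',\qquad 0\le\tau\le1.$$
Here $z'\in\mathbb C^2\otimes e$ and $z''\in\mathbb C^2\otimes e^\perp$ are unit vectors. The projector $Q_0'$ commutes with $\Pi$ and annihilates both. Every $Q_\tau$ is a projector of the same rank.

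Fix $a,b\in\{A,B\}$ and put
$$R_0=vI+U_a^*Q_0'U_a+U_b^*Q_0'U_b,\qquad L'=[U_a^*z'\ \ U_b^*z'],\qquad L''=[U_a^*z''\ \ U_b^*z''].$$
The matrix $R_0$ commutes with $ee^*$. The columns of $L'$ lie in $\mathbb Ce$ and those of $L''$ lie in $e^\perp$. Hence $L'^*R_0^{-1}L''=0$. The matrix determinant lemma gives
$$\det\big(vI+U_a^*Q_\tau U_a+U_b^*Q_\tau U_b\big)=\det R_0\cdot\det\big(I_2+\tau L'^*R_0^{-1}L'+(1-\tau)L''^*R_0^{-1}L''\big).$$
The last matrix is positive definite and affine in $\tau$. All four terms of $\Phi(Q_\tau)$ are therefore concave in $\tau$.

One of the endpoints $\tau=0,1$ has no larger objective, and both commute with $\Pi$. For such a projector, $\Phi$ is the sum of a one-output objective and an $(r-1)$-output objective of the same form. By induction, $\Phi(Q)$ is at least a sum of $r$ one-output minima whose retained ranks add to $p$.

**One output.** Retained ranks zero and two cost $c_0$ and $0$. At rank one, the vectors $u_m$ are real, so $\Phi(Q)=\Phi(\operatorname{Re}Q)$. The matrix $\operatorname{Re}Q$ is a convex combination of real rank-one projectors. By concavity, a real line is optimal.

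Retain $(\cos\phi,\sin\phi)^\top$ and put $c=\cos2\phi$. Then
$$2C_{A},\,2C_B=1-sc\mp\sqrt{1-s^2}\,\sin2\phi.$$
The objective is $\frac18\log(F(c)/v^4)$, where
$$F(c)=(\mu-sc)^2\big\{(c-\mu s)^2+(\mu^2-1)(1-s^2)\big\}. \tag{11}$$
Both factors are nonincreasing on $c\le0$, so minimizing over $[-1,1]$ is the same as minimizing over $c\le1$. Substituting $c=1-(\mu-s)y$ gives $F(c)=(\mu-s)^4g_s(y)$. The rank-one minimum is therefore $\tilde c_1(s)$.

**Allocation and attainment.** If $t$ outputs receive two units, then $p-2t$ receive one and $r-p+t$ receive none. This proves the lower bound in (5). The direct sum of the real one-output optimizers is a rank-$p$ projector attaining it. □

## D PROOF OF THE PHASE DIAGRAM

**The upper threshold.** We have $d\beta/ds=(1-\mu^2)/(\mu-s)^2<0$. Thus $g_s(y)$, a product of positive factors, is nondecreasing in $s$ for each $y\ge0$. The set
$$\{s:\tilde c_1(s)=c_1(s)\}=\{s:g_s\ge1\text{ on }[0,\infty)\}$$
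is consequently closed and upward closed in $[0,1)$. It contains $1/\mu$, where $\beta=0$, so it has the form $[s_+,1)$.

The equation $\beta=s$ defines $s^\star$. For $s<s^\star$, (4) gives $g_s'(0)<0$. Hence $s_+\ge s^\star$.

**The lower threshold.** The function $\tilde c_1$ is continuous by (11). To see that it is strictly decreasing, let an optimal line make angles $\phi_A,\phi_B\in[0,\pi/2]$ with the two filter lines. Then $C_m=\sin^2\phi_m$ and $\phi_A+\phi_B\ge\arccos s$.

For $s'>s$, shrink both angles by a common factor until their sum is $\arccos s'$. A line between the new filters realizes these angles. Neither residual increases and at least one decreases, so the objective strictly decreases.

At $s=0$, (11) gives $\min F=\mu^2(\mu^2-1)>(\mu^2-1)^2$, which means $\tilde c_1(0)>c_0/2$. Also $\tilde c_1(s^\star)\le c_1(s^\star)=c_0/2$. There is therefore a unique $s_-\in(0,s^\star]$ with $\tilde c_1(s_-)=c_0/2$. The three cases in Proposition 2 follow.

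**The critical noise.** At $s=s^\star$, (4) becomes
$$g_s'(y)=2y(1+sy)(2sy+1-3s^2).$$
Thus $\tilde c_1(s^\star)=c_1(s^\star)$ exactly when $s^\star\le1/\sqrt3$. In that case both thresholds equal $s^\star$. Otherwise both differ from it. Since $1+v=(s^\star+1/s^\star)/2$, the condition is $v\ge2/\sqrt3-1$.

**The limit.** Write $n=p-2t$. The objective in (5) is
$$(r-p/2)c_0+n(\tilde c_1-c_0/2),\qquad 0\le n\le\min\{p,2r-p\},\quad n\equiv p\pmod 2.$$
Minimize at an endpoint and subtract from the same expression with $c_1$. Divide by $r$, and use (2) with $\eta_K=o(r)$. This gives (6). □
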